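# Voltage Control of the Averaged Boost Converter: A Nonlinear PI for Which Robust Local Stability Implies Global Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *direct voltage control* of the averaged, bidirectional Boost converter with a resistive load and a parasitic inductor resistance. We propose a first order nonlinear PI with anti-windup, which measures only the output voltage and respects the duty cycle limits. All circuit parameters are constant but uncertain: the source voltage ranges over an interval below the set point, the resistance ranges from zero to an upper bound, and the set point is assumed assignable throughout. For every normalized proportional gain in $[0,1)$ we prove that the *minimal current* equilibrium is *globally* asymptotically stable for all these converters *if and only if* it is *locally* stable for all of them. Both properties reduce to one explicit inequality on the integrator time constant. For pure integral action we prove the same equivalence for the Buck-Boost converter. We also show that it fails for the Boost converter with a linear integrator, when the capacitance is small and the resistance bound is positive.

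**Keywords:** Nonlinear control, PI control, Power converters, Global stability

## 1 Introduction

The simplest way to regulate a Boost converter is to measure its output voltage and integrate the error. No current sensor is needed, and the steady state voltage is insensitive to the source, the load and the losses. However, the model is *bilinear*, the voltage is a *non-minimum phase* output, and the inductor resistance creates a second equilibrium with the right voltage and an excessive current. A small-signal design therefore leaves open what happens at start-up or after a large disturbance.

Fang, Ortega and Griñó [1] recently compared this strategy with passivity-based control (PBC). They prove that, for gains of the sign they consider, a linear PI always makes the minimal current equilibrium *unstable*. They favor static voltage-fed PBCs such as [2], and leave open their extension to a nonzero resistance. The later designs of [3] also neglect this resistance and use the value of the source voltage. PID-PBC allows for losses, but it needs the current [4, 5] or an observer built from the circuit parameters [6].

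Voltage-fed integral action of the opposite sign is known to be stabilizing. Tuning rules are given in [7], and the general low-gain theory [8, 9] gives local or regional stability for sufficiently small gain. He, Liu and Zhang [10] add a voltage integrator to a power shaping controller and derive explicit gain bounds by linearization. They list large-signal stability as a remaining challenge.

In this article we show that, for a suitably shaped PI, *the robust small-signal test is already a large-signal certificate*. In its simplest form the controller makes the control signal the inverse square root of a saturated integral of the voltage error. Let $T$ be the integrator time constant, $v_\star$ the set point and $E_+<v_\star$ the upper limit of the source voltage. Consider averaged converters with inductance $L$, capacitance $C$ and load conductance $G$, whose resistance ranges from zero to a bound that keeps $v_\star$ assignable. All of them are globally stabilized at the minimal current equilibrium exactly when
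$$
T\ \ge\ LG+\Big(\frac{E_+}{v_\star}\Big)^2\frac CG .
$$
Below this value some of them are locally unstable. To the best of our knowledge, this is the first necessary and sufficient gain condition for robust global regulation of this converter by voltage-fed integral action.

The proof uses an explicit Lyapunov function. It starts from the energy in the increment of Sanders and Verghese [11], centered at a point that moves with the integrator, as in forwarding [12]. Obtaining global stability from Routh–Hurwitz type conditions goes back to work on Aizerman's problem, such as Barbashin's [13]. An equivalence of this kind was recently proved in [14] for PID control of an uncertain class whose extreme member is linear. Our family contains no linear system.

The paper is organized as follows. Section 2 describes the model and the uncertainty set. Section 3 contains the controller and the main result. Section 4 treats the Buck-Boost converter and the linear integrator, and Section 5 concludes. One algebraic estimate is deferred to Appendix A.

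## 2 Boost Model and Preliminary Facts

In this section we scale the model, recall its assignable equilibria and define the family of converters to be regulated.

### 2.1 The scaled model

The average model is
$$
L\frac{di_L}{dt}=-Ri_L-uv_c+E,\qquad C\frac{dv_c}{dt}=-Gv_c+ui_L, \tag{1}
$$
with constants $L,C,G,E>0$ and $R\ge0$. The input $u\in[0,1]$ is the fraction of the switching period during which the inductor feeds the capacitor. As in [1], the state ranges over $\mathbb R^2$, which corresponds to a bidirectional converter. Since $E$ is uncertain, we normalize by the set point $v_\star>0$.

**Fact 1.** With $x_1=\sqrt{L/C}\,i_L/v_\star$, $x_2=v_c/v_\star$ and $\tau=t/\sqrt{LC}$, the system (1) becomes
$$
\dot x_1=-d_1x_1+\varepsilon-ux_2,\qquad \dot x_2=-d_2x_2+ux_1, \tag{2}
$$
where the dot denotes $d/d\tau$, $d_1:=R\sqrt{C/L}$, $d_2:=G\sqrt{L/C}$ and $\varepsilon:=E/v_\star$.

### 2.2 Assignable equilibria

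**Fact 2** (cf. [1])**.** The equilibria of (2) with $x_2=1$ are given by $x_1=d_2/u$, where $u$ is a nonzero root of
$$
w(u):=u^2-\varepsilon u+d_1d_2 .
$$
If $4d_1d_2<\varepsilon^2$, the roots of $w$ satisfy $0\le\underline u<\bar u\le\varepsilon$. The larger root $\bar u$ gives the *minimal current* equilibrium.

### 2.3 The uncertainty set

Let $\mathcal K\subset(0,\infty)^3$ be nonempty and compact, let $R_+\ge0$, and consider the converters
$$
\mathcal P:=\{(L,C,G)\in\mathcal K,\quad E_-\le E<E_+,\quad 0\le R\le R_+\}.
$$

**Assumption 1.** $0<E_-<E_+<v_\star$, and $4R_+Gv_\star^2<E_-^2$ on $\mathcal K$.

Define
$$
a:=\frac{E_-}{2v_\star},\qquad b:=\frac{E_+}{v_\star}.
$$
On $\mathcal P$ we have $w(a)\le RG-a^2<0$. Consequently,
$$
\underline u<a<\bar u\le\varepsilon<b,\qquad d_1d_2<\tfrac14b^2 . \tag{3}
$$
In particular, $w(u)$ has the sign of $u-\bar u$ on $[a,b]$.

*Remark 1.* Apart from cases of equality, Assumption 1 only says that the minimal current equilibrium exists with $\bar u\le1$ throughout $\mathcal P$. Any controller needs this. The losses may be arbitrarily close to the limit where the two equilibria merge.

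## 3 Main Stability Result for a Voltage-fed Nonlinear PI

In this section we introduce the controller, establish a sector property of its proportional part, and prove the equivalence of local and global stability.

### 3.1 The controller

Let $\mathrm{sat}$ be the projection of $\mathbb R$ onto $\mathcal I:=[\frac1{2b^2},\frac1{2a^2}]$, and fix $\gamma\ge\max\{4,\frac b{1-b}\}$. For tuning gains $K_P\in[0,1)$ and $T>0$ define
$$
\theta(x_c):=\frac1{\sqrt{2\,\mathrm{sat}(x_c)}},\qquad 
\varphi(x_2):=1+K_P\frac{1-x_2}{1+\gamma|1-x_2|}.
$$
In the original time, the controller is
$$
\begin{aligned}
T\frac{dx_c}{dt}&=1-\frac{x_2}{\varphi(x_2)}+K_A\,\theta^2(x_c)\,[\mathrm{sat}(x_c)-x_c],\\
u&=\theta(x_c)\,\varphi(x_2),
\end{aligned} \tag{4}
$$
where
$$
K_A:=\frac3{4\beta},\qquad \beta:=\frac{1-K_P}{1+K_P}.
$$
The term in $K_A$ is a back-calculation anti-windup [15]. Since $\theta\in[a,b]$ and $|\varphi-1|<1/\gamma$, we always have $u\in(0,1)$.

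The closed-loop vector field is locally Lipschitz in $\chi:=(x_1,x_2,x_c)\in\mathbb R^3$, and it vanishes at
$$
\bar\chi:=\Big(\frac{d_2}{\bar u},\,1,\,\bar x_c\Big),\qquad \bar x_c:=\frac1{2\bar u^2}.
$$
By (3), $\bar x_c$ is interior to $\mathcal I$, so the field is continuously differentiable near $\bar\chi$.

*Remark 2.* The linearization of (4) is a PI acting on $1-x_2$, with proportional gain $\bar uK_P\ge0$ and integral gain $-(1+K_P)\bar u^3/T<0$. The first has the sign assumed in [1] and the second has the opposite sign, so our result does not contradict the instability proved there.

### 3.2 A sector property

We use three measures of the voltage error,
$$
z:=\frac{x_2}{\varphi(x_2)}-1,\qquad s:=x_2\varphi(x_2)-1,\qquad q:=\int_1^{x_2}\frac{dy}{\varphi(y)} .
$$
For $K_P=0$ all of them equal $x_2-1$.

**Lemma 1.** *The map $x_2\mapsto q$ is an increasing diffeomorphism of $\mathbb R$ and, for $x_2\ne1$,*
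$$
\frac{15}{16}\le\frac zq\le1+K_P,\qquad 1-K_P\le\frac sq\le\frac{25}{16}. \tag{5}
$$

*Proof.* The first claim holds because $\frac34<\varphi<\frac54$. Put $e:=x_2-1$ and $n:=1+\gamma|e|$. Then $\varphi'=-K_P/n^2$, and
$$
\frac{dz}{dq}=1+\frac{K_Px_2}{\varphi n^2},\qquad \frac{ds}{dq}=\varphi\Big(\varphi-\frac{K_Px_2}{n^2}\Big).
$$
As $z=s=q=0$ at $x_2=1$, it suffices to prove the bounds (5) for these derivatives.

If $0\le x_2\le1$, they follow at once from $1\le\varphi\le\frac54$ and $n\ge1$.

If $x_2>1$, then $\varphi n=1+(\gamma-K_P)e\ge x_2$, so $1\le dz/dq\le1+K_P$. Also $\varphi\le1$ and $n^2=n+\gamma en\ge x_2+2en$. Hence
$$
1\ge\frac{ds}{dq}\ge1-K_P\frac{2en+x_2}{n^2}\ge1-K_P .
$$

If $x_2<0$, then $1\le\varphi\le\frac54$, $n\ge\gamma$ and $|x_2|\le|e|=(n-1)/\gamma$. Thus $|x_2|/n^2\le\frac1{16}$, which gives $\frac{15}{16}\le dz/dq\le1$. Finally,
$$
1\le\varphi-\frac{K_Px_2}{n^2}\le1+\frac{(n-1)(n+1)}{\gamma n^2}\le\frac54,
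$$
which gives $1\le ds/dq\le\frac{25}{16}$. ∎

### 3.3 Equivalence of robust local and global stability

**Proposition 1.** *Consider the converters $\mathcal P$, verifying Assumption 1, in closed-loop with the controller (4), where $K_P\in[0,1)$ and $T>0$. The following statements are equivalent.*

**C1** *For every converter in $\mathcal P$, the Jacobian at $\bar\chi$ is Hurwitz.*

**C2** *For every converter in $\mathcal P$, $\bar\chi$ is stable in the sense of Lyapunov.*

**C3** *For every converter in $\mathcal P$, $\bar\chi$ is globally asymptotically stable.*

**C4** *The gains satisfy*
$$
(1-K_P)\,T\ \ge\ \max_{\mathcal K}\Big[(1+K_P)LG+b^2\frac CG\Big]. \tag{6}
$$

*Proof.* Each of **C1** and **C3** implies **C2**. We show that **C2** implies **C4**, and that **C4** implies **C1** and **C3**. Define
$$
\ell:=\frac{LG}T,\qquad c:=\frac C{GT},\qquad k:=\frac{\sqrt{LC}}T=cd_2=\frac\ell{d_2}.
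$$
Then **C4** says that, throughout $\mathcal K$,
$$
(1+K_P)\ell+cb^2\le1-K_P. \tag{7}
$$

**Local analysis.** In the scaled time the Jacobian at $\bar\chi$ is
$$
\begin{bmatrix}-d_1&-(1-K_P)\bar u&\bar u^3\\ \bar u&-(1+K_P)d_2&-d_2\bar u^2\\0&-(1+K_P)k&0\end{bmatrix}.
$$
Its characteristic polynomial $\lambda^3+a_2\lambda^2+a_1\lambda+a_0$ has
$$
\begin{aligned}
a_2&=d_1+(1+K_P)d_2,\\
a_1&=(1+K_P)d_1d_2+\bar u^2[1-K_P-(1+K_P)\ell],\\
a_0&=(1+K_P)\,cd_2\bar u^2(\bar u^2-d_1d_2).
\end{aligned} \tag{8}
$$
Clearly $a_2>0$, and $a_0>0$ because $d_1d_2=\underline u\,\bar u<\bar u^2$. Under (7) we have $a_1\ge cb^2\bar u^2$, so
$$
a_1a_2\ge(1+K_P)cd_2\bar u^2b^2>a_0.
$$
By the Routh–Hurwitz criterion, **C4** implies **C1**.

For $R=0$ we have $\bar u=\varepsilon$ and
$$
a_1a_2-a_0=(1+K_P)d_2\varepsilon^2\,[1-K_P-(1+K_P)\ell-c\varepsilon^2]. \tag{9}
$$
If (7) fails at some point of $\mathcal K$, then (9) is negative there for $E$ close to $E_+$. In terms of the eigenvalues,
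$$
a_1a_2-a_0=-(\lambda_1+\lambda_2)(\lambda_1+\lambda_3)(\lambda_2+\lambda_3),
$$
which is nonnegative when none of them has positive real part. Hence $\bar\chi$ is unstable by Lyapunov's indirect method [16, Theorem 4.7]. Thus **C2** implies **C4**.

It remains to prove global asymptotic stability for a fixed converter verifying (3) and (7).

**New coordinates.** Write $w$ for $w(\theta)$, and define the following functions of $x_c$:
$$
\delta:=\mathrm{sat}(x_c)-x_c,\qquad \omega:=\theta^2\delta,\qquad h:=\frac w{\theta^2}+d_1d_2\delta+\ell K_A\omega .
$$
By (3), $w$ and $h$ have the sign of $\bar x_c-x_c$. The functions $\delta$ and $\omega$ vanish on $\mathcal I$ and have that same sign outside it. Since $d\theta/dx_c=-\theta^3$ on $\mathcal I$,
$$
H:=-\frac{dh}{dx_c}=\begin{cases}\varepsilon\theta-2d_1d_2,&x_c\in\mathcal I,\\ d_1d_2+\ell K_A\theta^2,&x_c\notin\mathcal I,\end{cases} \tag{10}
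$$
where at the end points of $\mathcal I$ we differentiate from the inside. On $\mathcal I$ we have $H\le\varepsilon b<b^2$. On each of the two outer half-lines $H$ is constant, and $0<H<b^2$ there because (7) gives $\ell<\beta$.

Next, set
$$
j:=x_1-\frac{d_2}\theta,\qquad \zeta:=j+d_2\theta\delta,\qquad S:=s-\ell z .
$$
The inverse square root in (4) was chosen so that $\partial\zeta/\partial x_c=-d_2\theta$, both inside and outside $\mathcal I$. From (2) and (4),
$$
\begin{aligned}
\dot x_1&=-\frac w\theta-d_1j-\theta s, &\qquad \dot q&=\theta j-d_2z,\\
\dot x_c&=-k(z-K_A\omega), &\qquad \dot\zeta&=-\frac w\theta-d_1j-\theta S-\ell K_A\theta\omega .
\end{aligned} \tag{11}
$$
The last equation, and the expression for $\dot V$ below, hold for almost every $\tau$. Indeed, the functions involved are locally Lipschitz, and they fail to be differentiable only at the end points of $\mathcal I$. At almost every time at which $x_c$ is an end point we have $\dot x_c=0$, so the chain rule is valid there with either one-sided derivative.

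Lemma 1 and (7) yield the key inequality
$$
\frac Sq\ge1-K_P-(1+K_P)\ell\ge cb^2\qquad(q\ne0). \tag{12}
$$

**The Lyapunov function.** Regard $S$ as a function of $q$, and define
$$
V:=\frac12\zeta^2+\int_0^qS(\sigma)\,d\sigma+hq+\frac1c\int_{x_c}^{\bar x_c}(h+\kappa\omega)(\sigma)\,d\sigma, \tag{13}
$$
where
$$
\kappa:=\beta-\ell+\frac{3cH}{4(1-K_P)} .
$$
The coefficient $\kappa$ matters only outside $\mathcal I$, where it is positive and piecewise constant.

By (12), the first integral is at least $\frac12cb^2q^2$. We complete the square and use $\frac12h^2=\int_{x_c}^{\bar x_c}hH\,d\sigma$ to get
$$
V\ge\frac12\zeta^2+\frac{cb^2}2\Big(q+\frac h{cb^2}\Big)^2+\frac1c\int_{x_c}^{\bar x_c}\Big[h\Big(1-\frac H{b^2}\Big)+\kappa\omega\Big]d\sigma .
$$
The last integrand has the sign of $\bar x_c-\sigma$ and is bounded away from zero outside $\mathcal I$. So the last term is positive for $x_c\ne\bar x_c$ and tends to infinity with $|x_c|$. Moreover, $\chi\mapsto(\zeta,\,q+h/(cb^2),\,x_c)$ is a homeomorphism of $\mathbb R^3$ that sends $\bar\chi$ to $(0,0,\bar x_c)$. Since $V(\bar\chi)=0$, the function $V$ is positive definite with respect to $\bar\chi$ and radially unbounded.

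**Its derivative.** Using (10) and (11),
$$
\begin{aligned}
\dot V={}&(j+d_2\theta\delta)\Big(-\frac w\theta-d_1j-\theta S-\ell K_A\theta\omega\Big)+(S+h)(\theta j-d_2z)\\
&+d_2(cHq+h+\kappa\omega)(z-K_A\omega).
\end{aligned}
$$
By the definition of $h$, *all terms linear in the unmeasured quantity $j$ cancel*. What remains is
$$
\dot V=-d_1j^2-d_2\,[\,\delta w+K_A\omega h+B\,], \tag{14}
$$
with
$$
B:=z(S-cHq)+\omega(S+K_AcHq-\kappa z)+K_A(\ell+\kappa)\omega^2 . \tag{15}
$$

On $\mathcal I$ we have $\delta=\omega=0$. Then (12) and $H\le\varepsilon b$ give
$$
\dot V\le-d_2\,cb\,(b-\varepsilon)\,qz, \tag{16}
$$
where $qz>0$ unless $x_2=1$.

Outside $\mathcal I$ we have $\delta w>0$ and $\omega h>0$, and Appendix A shows that $B\ge0$. Therefore
$$
\dot V\le-d_2\,\delta w<0. \tag{17}
$$

**Convergence.** Along any solution, $V$ is locally absolutely continuous and nonincreasing. Hence $\bar\chi$ is stable and all solutions are bounded in forward time. The positive limit set of a solution is invariant, and $V$ is constant on it.

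Consider a solution contained in that set. By (17) its component $x_c$ never leaves $\mathcal I$, and by (16) $x_2\equiv1$. Now (11) shows successively that $x_c$ is constant, that $j=0$, that $x_1$ is constant and that $w(\theta)=0$. By (3), $\theta=\bar u$. The limit set is therefore $\{\bar\chi\}$, which proves **C3**. ∎

*Remark 3.* The restriction $K_P<1$ loses nothing, since (9) is negative for all $T>0$ when $K_P\ge1$. Within $[0,1)$, raising $K_P$ increases the total damping $a_2$, at the price of a slower integrator.

*Remark 4.* The necessity of (6) comes from the converters with $R$ near zero and $E$ near $E_+$. For a single converter, (7) is only sufficient. If $R=0$ and $E$ is known, however, $b$ can be taken arbitrarily close to $\varepsilon$, and (7) then approaches the exact local limit given by (9).

*Remark 5.* As an example, take $L=1$ mH, $C=330\ \mu$F, $v_\star=30$ V, $E\in[18,24)$ V, $R\in[0,0.5]\ \Omega$ and a load between $10$ and $60\ \Omega$. Assumption 1 holds, with $a=0.3$ and $b=0.8$. For $K_P=0$ the threshold in (6) is $T\approx12.7$ ms.

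## 4 Further Results for Pure Integral Control

In this section $K_P=0$. We first extend Proposition 1 to other circuits, and then show that the equivalence depends on the shape of the integrator.

### 4.1 Constant current loads and the Buck-Boost converter

**Lemma 2.** *Replace the load current $Gv_c$ in (1) by $Gv_c+I_0$, where $G_\star:=G+I_0/v_\star>0$. Let $0<a<b<1$ satisfy $\varepsilon<b$ and $a^2-\varepsilon a+RG_\star<0$. Apply (4) with $K_P=0$ and any $K_A\in(0,\frac34]$.*

**F1** *If $T\ge LG_\star+b^2C/G$, the minimal current equilibrium is globally asymptotically stable and its Jacobian is Hurwitz.*

**F2** *If $R=0$ and $T<LG_\star+\varepsilon^2C/G$, it is unstable.*

*Proof.* Now $z=s=q=x_2-1$ and $\dot x_2=ux_1-d_3-d_2z$, where $d_3:=G_\star\sqrt{L/C}$. Replace $d_2$ by $d_3$ in $w,\bar\chi,h,H,j$ and $\zeta$. Put $\ell:=LG_\star/T$, and keep $c$ and $k$. Then (3) holds with $d_3$ in place of $d_2$, and (11) is unchanged.

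The characteristic polynomial has
$$
a_2=d_1+d_2,\qquad a_1=d_1d_2+\bar u^2(1-\ell),\qquad a_0=cd_2\bar u^2(\bar u^2-d_1d_3).
$$
The local analysis above gives **F2** and the Hurwitz property in **F1**.

Under the hypothesis of **F1** we have $1-\ell\ge cb^2$, so (12) and the bounds on $H$ still hold. Take $V$ as in (13), with $\kappa:=(1-\ell)d_3/d_2+K_AcH$, which is positive outside $\mathcal I$. As before, $V$ is positive definite and radially unbounded. This $\kappa$ cancels the term in $\omega z$, leaving
$$
\dot V=-d_1j^2-d_3\delta w-d_2K_A\omega h-d_2(1-\ell-cH)z^2-K_A(d_3\ell+d_2\kappa)\omega^2 .
$$
Every term is nonpositive, and $\dot V=0$ forces $x_c\in\mathcal I$ and $x_2=1$. The convergence argument applies verbatim. ∎

The average model of the Buck-Boost converter is
$$
L\frac{di_L}{dt}=-Ri_L-uv_c+(1-u)E,\qquad C\frac{dv_c}{dt}=-Gv_c+ui_L. \tag{18}
$$

**Proposition 2.** *Consider (18) with parameters in $\mathcal P$, where $0<E_-<E_+$ and $4R_+Gv_\star(v_\star+E_-)<E_-^2$ on $\mathcal K$. Apply (4) with $x_2=v_c/v_\star$, $K_P=0$ and*
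$$
a=\frac{E_-}{2(v_\star+E_-)},\qquad b=\frac{E_+}{v_\star+E_+}.
$$
*Then each of* **C1**–**C3**, *stated for the minimal current equilibrium, is equivalent to*
$$
T\ge\max_{\mathcal K}\Big[LG+\frac{b^2}{1-b}\,\frac CG\Big]. \tag{19}
$$

*Proof.* In terms of the voltage $v_c+E$, the system (18) is the converter of Lemma 2 with set point $v_\star+E$ and $I_0=-GE$. Thus $\varepsilon=E/(v_\star+E)\in[2a,b)$ and $G_\star=(1-\varepsilon)G$. By hypothesis,
$$
a^2-\varepsilon a+RG_\star\le-a^2+(1-2a)R_+G<0.
$$
Multiplying the integrator equation by $1-\varepsilon$ gives the controller of Lemma 2, with time constant $(1-\varepsilon)T$ and $K_A=\frac34(1-\varepsilon)$.

If (19) holds, **F1** applies throughout $\mathcal P$. If it fails, **F2** applies at some point of $\mathcal K$, with $R=0$ and $E$ close to $E_+$. ∎

### 4.2 The linear integrator: failure of the equivalence

Consider any controller that, near the equilibria of interest, reduces to
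$$
\frac{du}{dt}=g\Big(\frac{v_c}{v_\star}-1\Big),\qquad g>0. \tag{20}
$$
This is the integral control of [1] with the sign reversed. Saturation and anti-windup are allowed away from the equilibria.

**Proposition 3.** *Fix $L,G,E_-,E_+$ and $R_+>0$ verifying Assumption 1. For every sufficiently small $C>0$ there is a gain $g$ such that the closed loop (1), (20) has the following properties.*

**P1** *The Jacobian at the minimal current equilibrium is Hurwitz for all $(E,R)\in[E_-,E_+]\times[0,R_+]$.*

**P2** *For $(E,R)=(E_-,R_+)$ there is a nonconstant periodic orbit.*

*Proof.* The characteristic polynomial is given by (8), with $K_P=0$ and $1/T=g/\bar u^3$. Using $\bar u^2+RG=\varepsilon\bar u$, it is Hurwitz if and only if
$$
g<g_C(E,R):=\frac{\varepsilon\bar u^2\,(G+RC/L)}{LG^2+C\bar u^2}.
$$
On the compact rectangle of **P1**, the function $g_0=\varepsilon\bar u^2/(LG)$ has a positive derivative in $E$ and a negative derivative in $R$. The same holds for $g_C$ when $C$ is small, so its minimum is attained at $(E_-,R_+)$. It suffices to prove that, at this corner, the Hopf bifurcation at $g=g_C$ is *subcritical*.

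Set $C=0$ first, so that $Gv_c=ui_L$. Then $\eta:=\ln(u/\bar u)$ satisfies the Liénard equation
$$
LG\frac{d^2\eta}{dt^2}+f\,\frac{d\eta}{dt}+p=0,\qquad f:=u^2+RG-\frac{gLG}u,\qquad p:=\frac{g\,w(u)}u .
$$
Regard $f$ and $p$ as functions of $\eta$. We have $p(0)=0<p'(0)$, and $f(0)$ decreases through zero, with nonzero slope, as $g$ crosses $g_0$.

By [17, Section 3.4], the first Lyapunov coefficient has the sign of $f'p''-f''p'=-2(p')^2(f/p)'$ at $\eta=0$, and a positive sign means subcriticality. For $g=g_0$,
$$
g_0\,\frac fp=\frac{u^3+RGu-\varepsilon\bar u^2}{(u-\bar u)(u-\underline u)}=\frac{u^2+\bar uu+\varepsilon\bar u}{u-\underline u}.
$$
This is positive at $u=\bar u$, and its logarithmic derivative with respect to $u$ there is
$$
\frac3{3\bar u+\underline u}-\frac1{\bar u-\underline u}<0,
$$
because $R_+>0$ gives $\underline u>0$. The bifurcation of the reduced system is thus nondegenerate and subcritical.

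The surface $Gv_c=ui_L$ is normally attracting, with eigenvalue $-G$ in the fast time $t/C$. By Fenichel's theorem [18], for small $C$ it persists near the equilibrium as a locally invariant surface containing that equilibrium. As $C\to0$, the vector field on it converges to the reduced one, together with any prescribed finite number of derivatives in the state and in $g$.

A nondegenerate subcritical Hopf bifurcation persists under such perturbations. It must occur at $g=g_C$, the only positive gain with imaginary eigenvalues. Gains slightly below $g_C$ then satisfy **P1** and **P2**, with an orbit as close to the equilibrium as desired. ∎

## 5 Concluding Remarks and Future Research

We have shown that one voltage sensor and one integrator suffice to *globally* stabilize the minimal current equilibrium of the averaged Boost converter with a resistive load. The parasitic resistance is taken into account, and only bounds on the constant circuit parameters are needed. For the controller (4), with $K_P\in[0,1)$ and a resistance range that includes zero, global stability imposes no restriction on the gains beyond the robust Routh–Hurwitz test. A linear integrator does not always have this property.

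Several questions remain. The Routh–Hurwitz test also admits $K_P\in(-1,0)$, which our proof does not cover. A known positive lower bound on $R$ may allow a faster integrator locally, and the exact global threshold is then unknown. Constant power loads, discontinuous conduction and higher order topologies, such as the Ćuk converter, require further work.

## Appendix A: Nonnegativity of the Term $B$

Let $x_c\notin\mathcal I$. If $x_2=1$, then (15) reduces to $K_A(\ell+\kappa)\omega^2\ge0$. Otherwise, define
$$
r:=\frac\ell\beta\in(0,1),\qquad \nu:=\frac{cH}{1-K_P},\qquad Y:=\frac s{\beta z}-1,\qquad Z:=(1+K_P)\frac qz-1 .
$$
Condition (7) reads $cb^2\le(1-K_P)(1-r)$, while (3) and (10) give $H\le\frac14(1+3r)b^2$. Hence
$$
0<\nu\le\tfrac14(1-r)(1+3r)\le\min\{1-r,\tfrac13\}.
$$
From Lemma 1,
$$
0\le Z\le Y,\qquad Z\le\frac{17}{15},\qquad \beta Y\le\frac sz\le\frac53 .
$$
Substitute $S/z=\beta(1+Y-r)$, $cHq/z=\beta\nu(1+Z)$ and $\kappa=\beta(1-r)+\frac34\nu$ in (15). This gives $B=A_2z^2+A_1z\omega+A_0\omega^2$, with
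$$
\begin{aligned}
A_2&=\beta\,[(1-r-\nu)+Y-\nu Z]\ \ge\ \tfrac23\beta Y\ \ge\ 0,\\
A_1&=\beta Y+\tfrac34\nu Z,\\
A_0&=\frac3{4\beta}\Big(\beta+\tfrac34\nu\Big)>0 .
\end{aligned}
$$
By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
A_1^2&\le\Big(\beta+\tfrac34\nu\Big)\Big(\beta Y^2+\tfrac34\nu Z^2\Big)
\le\Big(\beta+\tfrac34\nu\Big)\Big(\frac53+\frac{17}{60}\Big)Y\\
&\le2\Big(\beta+\tfrac34\nu\Big)Y\le4A_0A_2 .
\end{aligned}
$$
Therefore $B\ge0$. ∎
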